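# A Sharp Lower Bound for the Constraint Violation of the Nonlinear Rescaling Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

R. Polyak proved that among the first $s$ iterates of the Nonlinear Rescaling (NR) method with dynamic scaling and penalty parameter $k$, one violates the constraints by $O((ks)^{-1/2})$. His constant does not depend on the number $q$ of constraints. We determine how far this estimate can be improved, for fixed $k$ and exact minimization.

Let $\Delta$ bound the initial dual gap, and let $L$ bound each multiplier on the initial dual level set. For every transformation $\psi$ in Polyak's class and every $q\ge16$, we construct linear programs on which each of the first $s$ iterates has violation at least a constant times

$$\min\Big\{\frac Lk,\ \Big(\frac{\Delta}{ks}\Big)^{1/2},\ \frac{(\Delta L)^{1/3}}{(ks)^{2/3}},\ \frac{q^{1/3}L}{ks}\Big\}.$$

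If $\psi''$ is Lipschitz at zero, as it is for all five of his examples, we prove a matching upper bound for convex problems under his standing assumptions. The sharp exponent that is uniform in $q$ is then $2/3$. The same holds for the classical Augmented Lagrangian method.

## 1 Introduction

Since the work of R.T. Rockafellar [8], multiplier methods have been studied as Prox methods for the dual problem. R. Polyak [7] applied this approach to the NR method with the scaling update of P. Tseng and D. Bertsekas [12]. Under very mild assumptions he showed that the smallest constraint violation and the smallest duality gap among the first $s$ iterates are $O((ks)^{-1/2})$ (Theorem 4.1 in [7]). The violation is measured in the maximum norm, and its estimate is independent of the number $q$ of constraints.

In this paper we ask what the best estimate of this kind is. We use the two characteristics of the problem introduced in Section 4 of [7]: the initial dual gap, bounded by $\Delta$, and the largest multiplier on the initial dual level set, bounded by $L$.

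Optimality of the limit points of such methods was established by A. Ben-Tal and M. Zibulevsky [2] and by P. Silva, J. Eckstein and C. Humes [10]. A. Auslender, M. Teboulle and S. Ben-Tiba [1] obtained the rate $O((ks)^{-1})$ for the dual value with regularized kernels. For the Quadratic Prox method this rate is due to O. Güler [4].

The closest sharp result known to us also concerns the Quadratic Prox method. G. Gu and J. Yang [3] proved the conjecture of A. Taylor, J. Hendrickx and F. Glineur [11] that its Euclidean residual is at most $\|\lambda^0-\lambda^*\|/(ks)$. In our setting this gives $q^{1/2}L/(ks)$, which is of no better order than Polyak's estimate when $q$ is comparable to $s$. One might therefore expect the exponent that is uniform in $q$ to be either $1/2$ or $1$.

Our main contribution is a lower bound with exponent $2/3$. It holds for every transformation in the class $\Psi$ of [7], already for Linear Programming (LP). In the example, two constraints are violated in turn. Their multipliers oscillate, and a slight deceleration of many other multipliers makes the oscillation compatible with a concave dual function.

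The second contribution is a matching upper bound when $\psi''$ is Lipschitz at zero. It improves the exponent $1/2$ of [7] to $2/3$, and the factor $q^{1/2}$ above to $q^{1/3}$. The two bounds agree in all five parameters $k,s,\Delta,L,q$, up to a factor depending only on $\psi$.

The same arguments show where the exponent $1/2$ cannot be improved. When $q$ is large, it is sharp for the duality gap and for the violation at the last iterate.

Section 2 contains the assumptions. Section 3 describes the method and states the main theorem. The LP examples are built in Section 4. In Section 5 we prove a regularity estimate for the dual steps, from which the upper bounds follow in Section 6.

## 2 The Problem and the Assumptions

Let $f$ be convex and let the $c_i$ be concave, all continuously differentiable on $\mathbb R^n$. We consider the problem and its dual function

$$\min\{f(x): c_i(x)\ge0\ \text{ for all } i\},\qquad d(\lambda)=\inf_x\Big\{f(x)-\sum_i\lambda_ic_i(x)\Big\}.$$

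As in [7], we assume:

**A.** The primal optimal set is nonempty and bounded.

**B.** Slater's condition holds.

Let $\lambda^*$ be a dual solution. For a positive starting vector $\lambda^0$, put $\Lambda_0=\{\lambda\ge0: d(\lambda)\ge d(\lambda^0)\}$.

For $\Delta,L>0$, the class $\mathcal P(\Delta,L,q)$ consists of all such problems with at most $q$ constraints, together with starting vectors for which

$$d(\lambda^*)-d(\lambda^0)\le\Delta,\qquad \|\lambda\|_\infty\le L\quad\text{for all }\lambda\in\Lambda_0 .$$

A norm without a subscript is Euclidean.

## 3 The NR Method and Its Worst Case

The transformations $\psi\in\Psi$ are twice continuously differentiable on $\mathbb R$. We use only the following properties from [7], where $0<m<M<\infty$.

$1^o$ $\psi(0)=0$.

$2^o$ $\psi'>0$, $\ \psi'(0)=1$, and $\sup_{t>0}t\psi'(t)<\infty$.

$3^o$ $-m^{-1}\le\psi''(t)<0$ for all $t$.

$4^o$ $\psi''(t)\le-M^{-1}$ for $t\le0$.

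For the upper bounds only, we also assume

$$|\psi''(t)-\psi''(0)|=O(|t|)\quad\text{as }t\to0. \tag{3.1}$$

The truncated exponential, logarithmic, hyperbolic, log-sigmoid and CHKS transformations of [7] are analytic near zero, so they satisfy (3.1). Throughout, $c$ and $C$ denote positive constants that depend only on $\psi$.

For fixed $k>0$, the NR method with scaling parameters $k/\lambda_i^{l-1}$ is

$$x^{l}\in\operatorname*{Argmin}_x\Big\{f(x)-k^{-1}\sum_i(\lambda_i^{l-1})^2\,\psi\big(kc_i(x)/\lambda_i^{l-1}\big)\Big\},\qquad
\lambda_i^{l}=\lambda_i^{l-1}\psi'\big(kc_i(x^{l})/\lambda_i^{l-1}\big).$$

We recall three facts from Section 3 of [7].

- The minimizers exist, and $g^l:=-c(x^l)$ is a supergradient of $d$ at $\lambda^l$.
- The kernel $\varphi(\tau)=\sup_t\{\psi(t)-\tau t\}$ satisfies $\varphi(1)=\varphi'(1)=0$ and $\varphi'=-(\psi')^{-1}$. Moreover, $\varphi''\ge m$ on $(0,\infty)$ and $\varphi''\le M$ on $[1,\infty)$.
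- With $D(\lambda,\lambda')=\sum_i(\lambda_i')^2\varphi(\lambda_i/\lambda_i')$,

$$\lambda^l=\operatorname*{argmax}_{\lambda\ge0}\{d(\lambda)-k^{-1}D(\lambda,\lambda^{l-1})\}. \tag{3.2}$$

Put $u^l=\lambda^l-\lambda^{l-1}$ and $\tau_i^l=\lambda_i^l/\lambda_i^{l-1}$. Let $H(\tau)=\varphi'(\tau)/(\tau-1)$, with $H(1)=\kappa:=\varphi''(1)$. The multiplier update becomes

$$kg_i^l=\lambda_i^{l-1}\varphi'(\tau_i^l)=H(\tau_i^l)\,u_i^l. \tag{3.3}$$

Following [7], we consider the violation and the duality gap bound

$$\mathrm v(x)=\max_i\max\{0,-c_i(x)\},\qquad \mathrm v_l=\mathrm v(x^l),\qquad d_l=\sum_i\lambda_i^l|c_i(x^l)|,$$

and their best values $\bar{\mathrm v}_s=\min_{1\le l\le s}\mathrm v_l$ and $\bar d_s=\min_{1\le l\le s}d_l$. Since $H\ge m$ everywhere and $H\le M$ on $[1,\infty)$,

$$d(\lambda^l)-d(\lambda^{l-1})\ge(g^l,u^l)\ge \frac mk\|u^l\|^2,\qquad \mathrm v_l\le \frac Mk\|u^l\|_\infty. \tag{3.4}$$

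In particular, all $\lambda^l$ lie in $\Lambda_0$. Define

$$\omega_s=\min\Big\{\Big(\frac\Delta{ks}\Big)^{1/2},\ \frac{q^{1/2}L}{ks}\Big\}.$$

**Theorem 3.1** *Let $\psi\in\Psi$, $\ k,\Delta,L>0$, $\ s\ge1$ and $q\ge16$. If (3.1) holds, then up to factors depending only on $\psi$, the suprema over $\mathcal P(\Delta,L,q)$ satisfy*

1) $\displaystyle \sup\bar{\mathrm v}_s\asymp\min\Big\{\frac Lk,\ \omega_s,\ \Big(\frac{L\omega_s^2}{ks}\Big)^{1/3}\Big\}$,

2) $\displaystyle \sup\mathrm v_s\asymp\min\Big\{\frac Lk,\ \omega_s\Big\}$,

3) $\displaystyle \sup\bar d_s\asymp q^{1/2}L\,\omega_s$.

*The lower bounds do not require (3.1), and they hold when the suprema are restricted to linear programs.*

The expression in 1) equals the one in the abstract. For fixed $k,\Delta,L$ and unrestricted $q$, the worst cases in 1) and 2) have orders $s^{-2/3}$ and $s^{-1/2}$. Both are attained with $O(s)$ constraints.

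## 4 Lower Bounds in Linear Programming

We show that the values of two constraints along the NR sequence can be prescribed almost at will, provided that they change only a few times. The dual function will be a minimum of affine functions fitted to a given trajectory, a standard device in worst-case analysis (see [11]).

For $\xi>0$, let $\Phi(\xi,\gamma)=\xi\psi'(-\gamma/\xi)$. This is the new multiplier of a constraint whose value is $-\gamma/k$. By $3^o$ and $4^o$,

$$|\Phi(\xi,\gamma)-\xi|\le|\gamma|/m,\qquad \Phi(\xi,\gamma)-\xi\ge\gamma/M\quad\text{for }\gamma\ge0. \tag{4.1}$$

Divide the steps $1,\dots,S$ into $N$ consecutive nonempty *phases*, and let $j(l)$ be the phase containing step $l$. Put $\varepsilon=\min\{m^3/(320M),\ m^2/(36M)\}$.

**Proposition 4.1** *Let $q\ge16$ and $\nu>0$. Let $\gamma^1,\dots,\gamma^N\in[-\nu,\nu]^2$, with $\gamma^1\ge0$. Assume that*

$$N\le q^{1/3},\qquad N\nu^2\le\varepsilon k^2\omega_S^2, \tag{4.2}$$

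*and that the sequences $\xi_i^0=L/4$, $\ \xi_i^l=\Phi(\xi_i^{l-1},\gamma_i^{j(l)})$, $\ i=1,2$, do not exceed $L/2$.*

*Then $\mathcal P(\Delta,L,q)$ contains linear programs, indexed by a large parameter $K$, whose NR iterates satisfy, for $1\le l\le S$,*

$$\lim_{K\to\infty}kg_i^l=\gamma_i^{j(l)}\quad(i=1,2),\qquad \liminf_{K\to\infty}d_l\ge\frac{q^{1/2}L\nu}{5k}.$$

**Proof.** 1) *The trajectory.* Let $P=\lfloor q/4\rfloor$, so that $P\ge q/5$. Put

$$w=\Big(\frac{4MN\nu^2}{mP}\Big)^{1/2},\qquad w_j=\Big(2-\frac jN\Big)w,\qquad \Gamma^j=(\gamma^j,w_j,\dots,w_j)\in\mathbb R^{P+2}.$$

Start every coordinate at $\xi_i^0=L/4$ and set $\xi_i^l=\Phi(\xi_i^{l-1},\Gamma_i^{j(l)})$.

By (4.1) and the hypothesis on the first two coordinates, the trajectory stays in the box $Q=\{\xi:0\le\xi\le b\}$, where

$$b_1=b_2=\min\{L,\ L/4+S\nu/m\},\qquad b_i=L/4+2wS/m\quad(i\ge3).$$

From (4.2) we get $w^2S^2\le20M\varepsilon L^2/m\le m^2L^2/16$. Hence $\xi_i^0<b_i\le L$ for all $i$.

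2) *The concave function.* Define

$$\ell_j(\xi)=\beta_j+k^{-1}(\Gamma^j,\xi),\qquad \ell=\min_j\ell_j .$$

Choose the $\beta_j$ so that $\ell_j$ and $\ell_{j+1}$ agree at the last point of phase $j$. By adding a common constant we arrange that all $\beta_j>0$ and that $\ell>\Delta$ on $Q$.

Put $E_0=\ell_1(\xi^0)$ and $E_l=\ell_{j(l)}(\xi^l)$. Then $E_l-E_{l-1}=k^{-1}(\Gamma^{j(l)},\xi^l-\xi^{l-1})$.

Fix $j$. At step $l$, the difference $\ell_j(\xi^l)-E_l$ changes by

$$k^{-1}(\Gamma^j-\Gamma^{j(l)},\ \xi^l-\xi^{l-1}).$$

The first two coordinates contribute at most $4\nu^2/m$ in absolute value to this scalar product. If $j\ne j(l)$, the contribution of the other $P$ coordinates has the sign of $j(l)-j$, and its absolute value is at least

$$P\cdot\frac wN\cdot\frac wM=\frac{4\nu^2}m .$$

Thus $\ell_j(\xi^l)-E_l$ is nonincreasing before phase $j$, zero during that phase, and nondecreasing afterwards. It is therefore nonnegative.

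It follows that $\ell(\xi^l)=E_l$ for $0\le l\le S$, and that $\Gamma^{j(l)}/k$ is a supergradient of $\ell$ at $\xi^l$ for $l\ge1$. The gradient of $D(\cdot,\xi^{l-1})$ at $\xi^l$ is $\Gamma^{j(l)}$. By strict convexity of $D(\cdot,\xi^{l-1})$,

$$\xi^l\ \text{ is the unique maximizer of }\ \ell(\xi)-k^{-1}D(\xi,\xi^{l-1})\ \text{ on }Q. \tag{4.3}$$

Since $\Gamma^1\ge0$, every $\xi\in Q$ also satisfies

$$k\big(\ell(\xi)-\ell(\xi^0)\big)\le(\Gamma^1,b-\xi^0)\le\frac{2S\nu^2+4PSw^2}{m}\le\frac{18MNS\nu^2}{m^2}\le\frac{k\Delta}2. \tag{4.4}$$

3) *The linear program.* In the variables $x\in\mathbb R^{P+2}$ and $y\in\mathbb R^N$, consider

$$\begin{aligned}&\text{minimize }\ (b,x)+(\beta,y)\\ &\text{subject to }\ x-k^{-1}\sum_jy_j\Gamma^j\ge0,\quad Kx\ge0,\quad Ky\ge0,\quad K\Big(\sum_jy_j-1\Big)\ge0.\end{aligned} \tag{4.5}$$

It has $2P+N+5\le q$ constraints. Assumption B clearly holds, and A holds because $b$ and $\beta$ are positive.

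Write the multiplier vector as $\lambda=(\xi,\eta/K)$, where $\eta=(\eta',\eta'',t)$ corresponds to the last three groups of constraints. The dual function equals $t$ if

$$\xi+\eta'=b,\qquad t+\eta_j''=\ell_j(\xi)\quad(j=1,\dots,N),$$

and equals $-\infty$ otherwise. The nonnegative solutions $(\xi,\eta)$ form a bounded polytope $\Pi$ that does not depend on $K$. Its points are parametrized by $\xi\in Q$ and $0\le t\le\ell(\xi)$.

Start from the point given by $\xi^0$ and $t=\ell(\xi^0)-\Delta/2$. All its coordinates are positive, and by (4.4) the initial dual gap is at most $\Delta$. For large $K$, every dual feasible vector satisfies $\|\lambda\|_\infty\le L$. So the instance belongs to $\mathcal P(\Delta,L,q)$.

4) *The NR iterates.* Denote the dual iterates by $(\xi_K^l,\eta_K^l/K)$. The function $D$ is homogeneous of degree two. By (3.2), the point $(\xi_K^l,\eta_K^l)$ therefore maximizes over $\Pi$ the function

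$$t-k^{-1}D(\xi,\xi_K^{l-1})-k^{-1}K^{-2}D(\eta,\eta_K^{l-1}). \tag{4.6}$$

We prove by induction that $\xi_K^l\to\xi^l$ as $K\to\infty$. Suppose that this holds for $l-1$, and fix $\theta\in(0,1)$.

Form a trial point by giving weight $\theta$ to the previous iterate and weight $1-\theta$ to the point of $\Pi$ with $\xi=\xi^l$, $t=\ell(\xi^l)$. At this point all arguments of $\varphi$ are at least $\theta$. On $[\theta,\infty)$ the function $\varphi(\tau)$ is bounded by a multiple of $(\tau-1)^2$. Since $\Pi$ is bounded, the last term of (4.6) tends to zero at the trial point.

At the maximizer, drop that nonpositive term and use $t\le\ell(\xi)$. By lower semicontinuity of $\varphi$, every limit point $\bar\xi$ of $\xi_K^l$ satisfies

$$\ell(\bar\xi)-k^{-1}D(\bar\xi,\xi^{l-1})\ge(1-\theta)\ell(\xi^l)-k^{-1}D\big((1-\theta)\xi^l+\theta\xi^{l-1},\ \xi^{l-1}\big).$$

Letting $\theta\to0$ and using (4.3), we obtain $\bar\xi=\xi^l$.

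Now (3.3) gives $kg_i^l\to\Gamma_i^{j(l)}$ for $i\le P+2$. In the limit, the constraints $3,\dots,P+2$ contribute to $d_l$ at least

$$\frac{PLw}{4k}\ge\frac{P^{1/2}L\nu}{2k}\ge\frac{q^{1/2}L\nu}{5k}.\qquad\blacksquare$$

**Proof of the lower bounds in Theorem 3.1.**

1) Let

$$B=\min\{L,\ k\omega_s,\ (Lk^2\omega_s^2/s)^{1/3}\},$$

so that the claimed order is $B/k$. Take

$$N=\max\{1,\lfloor sB/L\rfloor\}$$

phases of equal length $T=\lceil s/N\rceil$, and put $S=NT$. From $B\le L$ and $k\omega_s\le q^{1/2}L/s$ we get $N\le s$ and $N\le q^{1/3}$. Also $N\ge sB/(2L)$. Therefore

$$s\le S\le2s,\qquad T\le\frac{4L}B,\qquad NB^2\le\max\Big\{B^2,\frac{sB^3}L\Big\}\le k^2\omega_s^2\le4k^2\omega_S^2 .$$

Let $M_1=\sup_{\tau\ge1/2}\varphi''(\tau)$, $\ \gamma=cB$ and $\nu=M_1\gamma/m\ge\gamma$. For a sufficiently small $c$, condition (4.2) holds and $T\gamma/m\le L/4$. Choose

$$\gamma^1=(\gamma,0),\qquad \gamma^j=(-\nu,\gamma)\ \text{ for even }j,\qquad \gamma^j=(\gamma,-\nu)\ \text{ for odd }j\ge3 .$$

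We check that the first two multipliers never exceed $L/2$. A multiplier that begins a phase with value $\gamma$ at a level at most $L/4$ ends it at a level at most $L/4+T\gamma/m\le L/2$.

In the next phase the value is $-\nu$, and the multiplier decreases. If some step more than halves it, it falls below $L/4$. Otherwise each step $\xi\mapsto\xi^+$ satisfies

$$\nu=-\xi\varphi'(\xi^+/\xi)\le M_1(\xi-\xi^+),$$

so it lowers the multiplier by at least $\gamma/m$. In both cases the phase ends at a level at most $L/4$, and the argument repeats.

Proposition 4.1 applies. In every phase one component of $\gamma^j$ equals $\gamma$. Hence $\bar{\mathrm v}_s\ge cB/(2k)$ for large $K$.

2) Let $\nu=c\min\{L,k\omega_s\}$. Prescribe $(0,0)$ for the first $s-1$ steps and $(\nu,0)$ for step $s$. Then $N\le2$, and the hypotheses of Proposition 4.1 hold for small $c$. Thus $\mathrm v_s\ge\nu/(2k)$ for large $K$.

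3) Apply Proposition 4.1 with $N=1$, $\ S=s$, $\ \gamma^1=0$ and $\nu=\varepsilon^{1/2}k\omega_s$. $\blacksquare$

**Remark 4.1.** The scaled rows in (4.5) serve only to make the example linear. One can instead minimize

$$f(x)=\max_{\xi\in Q}\{\ell(\xi)-\delta\|\xi\|^2+(\xi,x)\}\quad\text{subject to }x\ge0,$$

with all initial multipliers equal to $L/4$. For $\delta>0$ this $f$ is convex and continuously differentiable, and A holds because $f(x)\ge(b,x)-\text{const}$. The dual function is $\ell-\delta\|\cdot\|^2$ on $Q$ and $-\infty$ elsewhere. By (4.3), the dual iterates tend to $\xi^l$ as $\delta\to0$, so the same lower bounds follow.

## 5 Regularity of the Dual Steps

In the example, reversing a multiplier was paid for by slowing down the others. We now show that such a cost is unavoidable: the dual steps must stay close to their running averages.

The estimate is a discrete counterpart of the half-order time regularity of the velocity of a convex gradient flow (see G. Savaré [9]). The additional difficulty is the factor $H(\tau_i^l)$ in (3.3). For a small multiplier it can change by a constant factor at every step. We control it by using the positivity of the multipliers.

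The first tool is a discrete form of the inequality $\int (y')^4/y^2\le9\int(y'')^2$ for positive functions (compare P.-L. Lions and C. Villani [5]).

**Lemma 5.1** *Let $y_l>0$ for $l\in\mathbb Z$, and let $w_l=y_l-y_{l-1}$ be square summable. Then*

$$\sum_l\Big(\frac{w_l^2}{y_l+y_{l-1}}\Big)^2\le400\sum_l(w_{l+1}-w_l)^2 .$$

**Proof.** Put $Y_l=y_l+y_{l-1}$, $\ X_l=w_l^2/Y_l$, $\ F_l=w_l^3/Y_l$ and $\delta_l=w_{l+1}-w_l$. Note that $|w_l|\le Y_l$ and $Y_{l+1}-Y_l=w_l+w_{l+1}$. We claim that

$$F_l-F_{l+1}\ge X_l^2/8-50\delta_l^2. \tag{5.1}$$

If $|\delta_l|\ge|w_l|/2$, then $|F_l|\le4\delta_l^2$, $\ |F_{l+1}|\le9\delta_l^2$ and $X_l^2\le4\delta_l^2$. This gives (5.1).

Otherwise $1/2\le w_{l+1}/w_l\le3/2$. Hence $1/4\le Y_l/Y_{l+1}\le4$ and $|w_{l+1}^3-w_l^3|\le5|\delta_l|w_l^2$. Therefore

$$F_l-F_{l+1}=\frac{w_l^3(w_l+w_{l+1})}{Y_lY_{l+1}}-\frac{w_{l+1}^3-w_l^3}{Y_{l+1}}\ge\frac{Y_l}{Y_{l+1}}\big(X_l^2-5|\delta_l|X_l\big)\ge\frac{Y_l}{2Y_{l+1}}\big(X_l^2-25\delta_l^2\big),$$

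and (5.1) follows again. Since $F_l\to0$ as $|l|\to\infty$, summing (5.1) proves the lemma. $\blacksquare$

Fix integers $0\le a<s$ and a number $\alpha\ge0$ such that

$$k\big(d(\lambda^{a+t})-d(\lambda^a)\big)\le\alpha t\quad\text{for all integers }t\ge0. \tag{5.2}$$

In this section we freeze the sequence outside $[a,s]$. That is, we put $\lambda^l=\lambda^a$ for $l<a$, $\ \lambda^l=\lambda^s$ for $l>s$, and $u^l=g^l=0$ for $l\notin(a,s]$. Condition (5.2) remains true.

When the superscript $l$ is omitted, scalar products and norms involve summation over both $l\in\mathbb Z$ and $i$. Products of arrays are taken entry by entry.

For a real $T\ge1$, define the weights $\pi_t=T^t/(T+1)^{t+1}$, $\ t\ge0$. They satisfy

$$\sum_t\pi_t=1,\qquad \sum_t t\pi_t=T,\qquad \sum_t\tfrac12t(t+1)\pi_t=T(T+1).$$

Put

$$\mu^l=\sum_{t\ge0}\pi_t\lambda^{l+t},\qquad p^l=\mu^l-\mu^{l-1}=\sum_{t\ge0}\pi_tu^{l+t},\qquad \rho_i^l=\frac{|u_i^l|}{\lambda_i^l+\lambda_i^{l-1}}\le1 .$$

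From $(T+1)\mu^{l-1}=\lambda^{l-1}+T\mu^l$ we obtain

$$\mu^l=\lambda^{l-1}+(T+1)p^l,\qquad \mu^{l-1}=\lambda^{l-1}+Tp^l,\qquad u^l-p^l=T(p^l-p^{l+1}). \tag{5.3}$$

Finally, let

$$V(T)=\|u-p\|^2,\qquad G=\sum_{l\in\mathbb Z}\|u^{l+1}-u^l\|^2 .$$

**Theorem 5.2** *If (3.1) and (5.2) hold, then*

$$G\le C\alpha,\qquad \|\rho u\|^2\le C\alpha,\qquad V(T)\le C\alpha T\quad\text{for all }T\ge1 .$$

**Proof.** 1) *A consequence of concavity.* For $t\ge0$, the supergradient inequality, (3.4) and (5.2) give

$$\begin{aligned}\sum_{l=a+1}^s(g^l,\lambda^{l+t}-\lambda^l)&\ge\sum_{l=a+1}^s\big(d(\lambda^{l+t})-d(\lambda^l)\big)=\sum_{j=1}^t\big(d(\lambda^s)-d(\lambda^{a+j})\big)\\&\ge t\,(g,u)-\frac{\alpha\, t(t+1)}{2k}.\end{aligned}$$

Average this with the weights $\pi_t$. By (5.3),

$$(T+1)(u^l-p^l)=Tu^l+\lambda^l-\mu^l, \tag{5.4}$$

so the result is $k(g,u-p)\le\alpha T$.

Define $h_i^l=H(\tau_i^l)$ if $\tau_i^l\ge1/2$, and $h_i^l=m$ otherwise. In the first case $kg_i^l=h_i^lu_i^l$. In the second case $kg_i^l\le h_i^lu_i^l$, and also $u_i^l-p_i^l<0$ by (5.4), because $u_i^l<-\lambda_i^l$. Consequently,

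$$(hu,\ u-p)\le\alpha T. \tag{5.5}$$

The function $H$ is bounded on $[1/2,\infty)$. From (3.1) and the identity $\varphi''(\psi'(t))=-1/\psi''(t)$ we get $H(\tau)-\kappa=O(|\tau-1|)$ near $\tau=1$. Since $\rho=|\tau-1|/(\tau+1)$, there is $C_0>0$, depending only on $\psi$, such that

$$h\ge m,\qquad |h-\kappa|\le C_0\rho. \tag{5.6}$$

The last identity in (5.3) also gives

$$(p,u-p)=\frac T2\sum_l\|p^l-p^{l+1}\|^2\ge0. \tag{5.7}$$

2) *The first bound for $V$.* Write $hu=\kappa u+(h-\kappa)u$. By (5.5)–(5.7),

$$\kappa V\le\alpha T+C_0\|\rho u\|V^{1/2}.$$

Lemma 5.1, applied to each coordinate of $\lambda$, gives $\|\rho u\|^2\le400G$. Hence

$$V(T)\le C(\alpha T+G). \tag{5.8}$$

All three assertions will follow once we prove $G\le C\alpha$.

3) *The second bound for $V$.* Now write $hu=h(u-p)+\kappa p+(h-\kappa)p$. By (5.5)–(5.7),

$$mV\le\alpha T+C_0\|\rho p\|V^{1/2}. \tag{5.9}$$

We compare $p$ with the backward average $\tilde p^{\,l}=\sum_t\pi_tu^{l-t}$. Fix $l$ and one coordinate, omit the coordinate index, and put $Y=\lambda^l+\lambda^{l-1}$. Positivity of the multipliers gives

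$$(T+1)p^l=\mu^l-\lambda^{l-1}\ge-Y,\qquad (T+1)\tilde p^{\,l}=\lambda^l-\sum_t\pi_t\lambda^{l-1-t}\le Y .$$

If $(T+1)p^l>2Y$, then $\rho^l|p^l|\le p^l\le2(p^l-\tilde p^{\,l})$.

Otherwise $(T+1)|p^l|\le2Y$, and (5.3) gives $\mu^l+\mu^{l-1}\le6Y$. In that case

$$\rho^l|p^l|\le\frac{|u^l-p^l|\,|p^l|+(p^l)^2}{Y}\le\frac{2|u^l-p^l|}{T}+\frac{6(p^l)^2}{\mu^l+\mu^{l-1}} .$$

Apply Lemma 5.1 to each coordinate of $\mu$, and use $\sum_l\|p^{l+1}-p^l\|^2=V/T^2$. The two cases together give

$$\|\rho p\|\le2\|p-\tilde p\|+122\,V^{1/2}/T .$$

For $T\ge T_0:=\max\{1,244C_0/m\}$, the last term can be absorbed into the left side of (5.9). Thus

$$V(T)\le C\big(\alpha T+\|p-\tilde p\|^2\big),\qquad T\ge T_0. \tag{5.10}$$

4) *Comparison of the two bounds.* Let $\hat u(\theta)=\sum_lu^le^{-\mathrm il\theta}$. On $[-\pi,\pi]$ consider the measure $d\chi=\|\hat u(\theta)\|^2d\theta/(2\pi)$. Put

$$\sigma=2-2\cos\theta\in[0,4],\qquad z=T(T+1),\qquad W(z)=\int\frac{z\sigma}{1+z\sigma}\,d\chi .$$

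The map $u\mapsto p$ has Fourier multiplier $(1+T(1-e^{\mathrm i\theta}))^{-1}$, whose squared modulus is $(1+z\sigma)^{-1}$. The map $u\mapsto\tilde p$ has the conjugate multiplier. By Parseval's identity and $\sin^2\theta\le\sigma$,

$$V(T)=\frac T{T+1}W(z),\qquad \|p-\tilde p\|^2=\int\frac{4T^2\sin^2\theta}{(1+z\sigma)^2}\,d\chi\le4zW'(z),$$

and

$$G=\int\sigma\,d\chi\le\frac92W(z)\quad\text{for }z\ge2. \tag{5.11}$$

Let $z_0=T_0(T_0+1)$. Then (5.8), (5.10) and (5.11) give positive constants $C_1,C_2$, depending only on $\psi$, such that

$$W(z)\le C_1(\alpha z^{1/2}+G),\qquad G\le C_2\big(\alpha z^{1/2}+zW'(z)\big)\qquad\text{for }z\ge z_0 .$$

Integrate the second inequality with respect to $dz/z$ from $z_0$ to $z_1=z_0e^{2C_1C_2}$, and then use the first:

$$2C_1C_2G\le C_2\big(2\alpha z_1^{1/2}+W(z_1)\big)\le C_2(2+C_1)\,\alpha z_1^{1/2}+C_1C_2G .$$

The sum $G$ is finite because $u$ has finite support. Hence $G\le C\alpha$. $\blacksquare$

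## 6 Matching Upper Bounds

We first find a step $a\le s/2$ at which (5.2) holds with a small $\alpha$. Let $R=\max_{\lambda\in\Lambda_0}\|\lambda\|$, so that $R\le q^{1/2}L$.

**Lemma 6.1** *Let $\psi\in\Psi$. For every instance in $\mathcal P(\Delta,L,q)$:*

1) *$kd_l\le CR\|u^l\|$ for all $l\ge1$;*

2) *if $s\ge4$, then (5.2) holds for some $a\le s/2$ with*

$$\alpha\le C\min\{k\Delta/s,\ R^2/s^2\}\le Ck^2\omega_s^2 .$$

**Proof.** 1) If $\tau=\psi'(t)\le1/2$, then $\tau H(\tau)\le2t\psi'(t)$. By $2^o$ and continuity, $\tau H(\tau)$ is therefore bounded on $(0,1]$. Together with $H\le M$ on $[1,\infty)$ and (3.3), this gives

$$k\lambda_i^l|g_i^l|\le C(\lambda_i^l+\lambda_i^{l-1})|u_i^l| .$$

Sum over $i$ and apply the Cauchy–Schwarz inequality.

2) Put $\Delta_l=d(\lambda^*)-d(\lambda^l)$. For $l\ge1$,

$$k\Delta_l\le k(g^l,\lambda^*-\lambda^l)\le MR\|u^l\|+kd_l\le CR\|u^l\| .$$

Let $\delta_l=k\Delta_l/R^2$. Since $\|u^l\|\le2R$, we have $\delta_l\le C$ for $l\ge1$. By (3.4), $\delta_{l-1}\ge\delta_l+c\delta_l^2$. We invert this recursion as in [4] and [7]: whenever $\delta_l>0$,

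$$\frac1{\delta_l}-\frac1{\delta_{l-1}}\ge\frac c{1+cC}.$$

It follows that $\Delta_l\le\min\{\Delta,\ CR^2/(kl)\}$.

We choose $a$ by the rising sun argument of F. Riesz [6]. Let $a_0=\lfloor s/4\rfloor\ge s/8$ and $A=4\Delta_{a_0}/s$. If $A=0$, take $a=a_0$. Otherwise let $a$ maximize $d(\lambda^l)-Al$ over $l\ge a_0$. Then $A(a-a_0)\le\Delta_{a_0}$, so $a\le s/2$. In both cases (5.2) holds with $\alpha=kA$. $\blacksquare$

**Proof of the upper bounds in Theorem 3.1.** We always have $\|u^l\|_\infty\le L$, and hence $\mathrm v_l\le ML/k$.

For $s\le3$, (3.4) gives $\|u^s\|^2\le\min\{k\Delta/m,\ qL^2\}\le Ck^2\omega_s^2$. For $s\ge4$, apply Theorem 5.2 with $a$ and $\alpha$ from Lemma 6.1. The frozen sequence has $u^{s+1}=0$, so $\|u^s\|^2\le G\le C\alpha$. In both cases,

$$\|u^s\|\le Ck\omega_s .$$

With (3.4) and Lemma 6.1, this proves the upper bounds in 2) and 3).

Since $\bar{\mathrm v}_s\le\mathrm v_s$, it remains to show that

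$$\bar{\mathrm v}_s\le C\Big(\frac{L\omega_s^2}{ks}\Big)^{1/3}=\frac{CL}{kT},\qquad\text{where }T=\Big(\frac{sL^2}{k^2\omega_s^2}\Big)^{1/3}.$$

If $s\le3$ or $T<1$, this follows from $\mathrm v_s\le C\min\{L/k,\omega_s\}$.

Let $s\ge4$ and $T\ge1$. All coordinates of $\mu^l$ and $\lambda^{l-1}$ lie in $[0,L]$, so (5.3) gives $\|p^l\|_\infty\le L/T$. The set $J=\{l:s/2<l\le s\}$ lies in $(a,s]$ and has at least $s/2$ elements. Hence some $l\in J$ satisfies

$$\|u^l-p^l\|^2\le 2V(T)/s\le Ck^2\omega_s^2T/s=CL^2/T^2 .$$

For this $l$ we have $\|u^l\|_\infty\le CL/T$, and (3.4) completes the proof. $\blacksquare$

The lower bound concerns the iterates themselves. Averaging removes the oscillation on which it rests.

**Proposition 6.2** *Assume (3.1), and let $\bar x^s$ be the average of the $x^l$ over $s/2<l\le s$. Then on $\mathcal P(\Delta,L,q)$, for every $q$,*

$$\mathrm v(\bar x^s)\le C\,\frac{L+(k\Delta)^{1/2}}{ks}.$$

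**Proof.** For $s\le3$, use $\mathrm v_l\le ML/k$ and the convexity of $\mathrm v$. For $s\ge4$, (5.6) gives $kg_i^l\le h_i^lu_i^l\le\kappa u_i^l+C_0\rho_i^l|u_i^l|$. By Theorem 5.2 and Lemma 6.1,

$$k\sum_{l\in J}g_i^l\le\kappa L+C_0s^{1/2}\|\rho u\|\le C\big(L+(k\Delta)^{1/2}\big).$$

Divide by $k|J|$ and use the concavity of $c_i$. $\blacksquare$

**Remark 6.1.** Theorem 3.1 also holds for the classical Augmented Lagrangian method, in which $\lambda_i^l=\max\{0,\lambda_i^{l-1}+kg_i^l\}$.

For the lower bounds, take $\Phi(\xi,\gamma)=\xi+\gamma$, $\ D(\xi,\xi')=\frac12\|\xi-\xi'\|^2$ and $m=M=M_1=1$. The three trajectories of Section 4 never fall below $L/4$, and the proofs are unchanged.

For the upper bounds, $kg_i^l=u_i^l$ unless $\lambda_i^l=0$. In the latter case $kg_i^l\le u_i^l\le0$, and $u_i^l-p_i^l\le0$ by (5.4). Thus (3.4) and Lemma 6.1 hold, and (5.5) holds with $h=1$. Then (5.7) gives $V(T)\le\alpha T$, and (5.11) gives $G\le9\alpha$. The proof of the upper bounds needs nothing more.

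**Remark 6.2.** A bound on the multipliers in an $\ell_r$ norm with $r>2$ does not improve the exponent $2/3$ either.

In the example for part 1), start the last $P$ coordinates of $\xi$ at $wS/m$ and take $b_i=3wS/m$ for them. The argument for the first two constraints is unaffected. For large $q$, the numbers $N$, $S$ and $\nu$ do not depend on $q$, so $w$ is proportional to $P^{-1/2}$. The $\ell_r$ norm of these $P$ coordinates is at most $3P^{1/r}wS/m$, which tends to zero. For large $q$ and $K$, the whole dual feasible set therefore lies in the $\ell_r$ ball of radius $2L$.

For $r=2$, in contrast, Theorem 5.2 and Lemma 6.1 give $\mathrm v_s\le CR/(ks)$ under (3.1).

## 7 Concluding Remarks

Fix $k$, $\Delta$ and $L$, allow any number of constraints, and assume (3.1). Then the worst-case violation has order $s^{-1/2}$ at the last iterate and order $s^{-2/3}$ at the best iterate. At the average it is $O(s^{-1})$. In particular, a stopping test that requires $\mathrm v_l\le\epsilon$ is first passed after $\Theta(\epsilon^{-3/2})$ updates in the worst case. No transformation in $\Psi$ lowers this order.

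Two questions remain open. We do not know whether the upper bounds hold without (3.1). Also, the example in Section 4 is built for a given constant $k$, and we have not determined the worst case when $k$ is adjusted in response to the observed violations.

## References

1. A. Auslender, M. Teboulle and S. Ben-Tiba. "Interior proximal and multiplier methods based on second order homogeneous kernels." Math. Oper. Res., vol. 24, pp. 645–668, 1999.
2. A. Ben-Tal and M. Zibulevsky. "Penalty/barrier multiplier methods for convex programming problems." SIAM J. Optim., vol. 7, pp. 347–366, 1997.
3. G. Gu and J. Yang. "Tight convergence rate in subgradient norm of the proximal point algorithm." arXiv:2301.03175, 2023.
4. O. Güler. "On the convergence of the proximal point algorithm for convex minimization." SIAM J. Control Optim., vol. 29, pp. 403–419, 1991.
5. P.-L. Lions and C. Villani. "Régularité optimale de racines carrées." C. R. Acad. Sci. Paris, Sér. I, vol. 321, pp. 1537–1541, 1995.
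6. F. Riesz. "Sur un théorème de maximum de MM. Hardy et Littlewood." J. London Math. Soc., vol. 7, pp. 10–13, 1932.
7. R.A. Polyak. "Nonlinear rescaling as interior quadratic prox method in convex optimization." Comput. Optim. Appl., vol. 35, pp. 347–373, 2006.
8. R.T. Rockafellar. "Augmented Lagrangians and applications of the proximal point algorithm in convex programming." Math. Oper. Res., vol. 1, pp. 97–116, 1976.
9. G. Savaré. "Weak solutions and maximal regularity for abstract evolution inequalities." Adv. Math. Sci. Appl., vol. 6, pp. 377–418, 1996.
10. P.J.S. Silva, J. Eckstein and C. Humes Jr. "Rescaling and stepsize selection in proximal methods using separable generalized distances." SIAM J. Optim., vol. 12, pp. 238–261, 2001.
11. A.B. Taylor, J.M. Hendrickx and F. Glineur. "Exact worst-case performance of first-order methods for composite convex optimization." SIAM J. Optim., vol. 27, pp. 1283–1313, 2017.
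12. P. Tseng and D. Bertsekas. "On the convergence of the exponential multiplier method for convex programming." Math. Programming, vol. 60, pp. 1–19, 1993.
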